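# Sharp Lower Bounds for Learning Coefficients in Generic Finite-Outcome Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient governs the free energy and the generalization loss of Bayesian inference. For semi-regular models, Kurumadani [2] expressed it through the rank of the Fisher information matrix and one order of vanishing $m$, under a linear independence condition. Without that condition the formula is only an upper bound.

This paper asks how much smaller the learning coefficient can be in a **generic** analytic model with $d$ parameters and $N+1$ outcomes of positive probability. All realizable true distributions are considered, including the most singular ones.

Let $c$ be the largest integer with $c(N-d+c)\le d$. For every $N\ge d$ we find the smallest learning coefficient that survives small perturbations of the model. It is $d/2-c/4$, the value of the semi-regular formula at $m=2$, apart from an explicit correction when $c=1$ and five exceptional pairs $(d,N)$, which we also compute. For $N<d$ and $d\ge 60000$ it is $\min\{d/2-c/4,\ N/2\}$.

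For $N\ge d$ we also find the exact range of the formula. At every parameter of a generic model, the independence condition holds if and only if $4d\le 3N+4$, and the formula gives the correct value if and only if $5d\le 4N+6$.

## 1. Introduction

### 1.1 Definitions and Assumptions

The data take values in $\chi=\{0,\dots,N\}$ with $N\ge1$. The parameter lies in an open set $\Theta\subset\mathbb R^d$ with $d\ge1$. The probabilities $p(x|\theta)$ are positive and analytic in $\theta$. A model is therefore the same as an analytic map
$$\Phi:\Theta\to\mathbb R^N,\qquad \Phi_x(\theta)=\log\frac{p(x|\theta)}{p(0|\theta)}\quad(x=1,\dots,N).$$

The true distribution is $p(x|\theta_*)$, where $\theta_*\in\Theta$ is arbitrary. Put
$$f(x|\theta)=\log\frac{p(x|\theta_*)}{p(x|\theta)},\qquad K(\theta)=\mathbb E_X[f(X|\theta)],\qquad G_{\theta_*}(\theta)=\Phi(\theta_*+\theta)-\Phi(\theta_*).$$
The full multinomial family has positive definite Fisher information. Hence $K(\theta_*+\theta)\asymp|G_{\theta_*}(\theta)|^2$ near $\theta=0$, where $\asymp$ means equality up to bounded positive factors. For the same reason, the rank $r$ of the Fisher information matrix at $\theta_*$ is the rank of the differential of $G_{\theta_*}$ at $0$. We call $d-r$ the **corank**.

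### 1.2 What Does the Learning Coefficient Measure?

For a real analytic map germ $G$ with $G(0)=0$, the volume in a small neighborhood of $0$ satisfies
$$\operatorname{vol}\{|G|<\varepsilon\}\asymp\varepsilon^{\operatorname{rlct}(G)}\bigl(\log(1/\varepsilon)\bigr)^{\mu-1}\qquad(\varepsilon\to0).$$
The exponent is the **real log canonical threshold** of $G$, and $\mu$ is its **multiplicity** [1, Chapter 7]. We set $\operatorname{rlct}(0)=0$ and
$$\lambda(\theta_*)=\tfrac12\operatorname{rlct}(G_{\theta_*}).$$

Suppose that the parameters realizing the true distribution form a compact set, near which the prior is positive. The minimum of $\lambda(\theta_*)$ over this set is the **learning coefficient**. It is the coefficient of the logarithm of the sample size in the free energy [1]. A lower bound for all $\lambda(\theta_*)$ is thus a lower bound for the learning coefficient of every realizable true distribution.

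### 1.3 Methods for Bounding Learning Coefficients Using Complex Geometry

For a holomorphic germ $G:(\mathbb C^n,0)\to(\mathbb C^e,0)$, let $\operatorname{lct}(G)$ be the supremum of the $\ell$ for which $|G|^{-2\ell}$ is integrable near $0$. We set $\operatorname{lct}(0)=0$. Let $J^s(n,e)$ be the space of polynomial maps $\mathbb C^n\to\mathbb C^e$ of degree at most $s$ without constant term. Let $j^sG\in J^s(n,e)$ be the Taylor polynomial of $G$.

We use the following standard facts. For (P1)–(P4) see [6, Section 1], and [7] for holomorphic germs.

- **(P1)** The threshold depends only on the ideal generated by the components, and it is monotone in that ideal. A monomial $z^\alpha$ has threshold $1/\max_i\alpha_i$, and $\operatorname{lct}(z_1^2+z_2^3)=5/6$.
- **(P2)** If $G$ and $H$ involve disjoint variables, then $\operatorname{lct}(G,H)=\operatorname{lct}(G)+\operatorname{lct}(H)$.
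- **(P3)** $|\operatorname{lct}(G)-\operatorname{lct}(j^sG)|\le n/(s+1)$.
- **(P4)** The threshold is lower semicontinuous in holomorphic families, and $\{\operatorname{lct}<\ell\}$ is Zariski closed in $J^s(n,e)$.
- **(P5)** If $G$ is real, then $\operatorname{rlct}(G)\ge\operatorname{lct}(G)$. Both are minima over the divisors of a resolution defined over $\mathbb R$, and the real threshold uses only the divisors with real points (cf. [8]).

Rescaling the variables in (P4) gives two consequences. For positive integer weights, replacing each component by its part of lowest weight does not increase the threshold. Also,
$$\operatorname{lct}(R)\ge\operatorname{lct}(j^2R)\quad\text{if $R$ has order at least 2.}\tag{1.1}$$

### 1.4 Learning Coefficients for Semi-Regular Models

Kurumadani [2, Assumption 1] uses coordinates $(u,z)\in\mathbb R^r\times\mathbb R^{d-r}$ centered at $\theta_*$ with three properties.

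1. The $r$ scores $\partial f/\partial u_i$ at the origin are linearly independent random variables.
2. The first nonzero homogeneous term of $f|_{u=0}$, written $F_m(X|z)$, has degree $m$.
3. For each real $z$, the random variable $F_m(X|z)$ is zero or lies outside the span of the scores.

We call $\theta_*$ **nondegenerate** if the second alternative in 3 holds for all real $z\ne0$. A point with $r=d$ counts as nondegenerate with $m=1$. We also allow $r=0$.

**Theorem 1.1** ([2, Main Theorem 2]). *At a nondegenerate point the multiplicity is 1 and*
$$\lambda(\theta_*)=\frac r2+\frac{d-r}{2m}.\tag{1.2}$$

Without nondegeneracy, the right side of (1.2) is still an upper bound. The formula is extended in [3] to certain smooth points of a positive-dimensional set of true parameters. The upper bound $(d+r)/4$, which corresponds to $m=2$, also appears in Lin [4] and is applied to polynomial networks by Graziani [5].

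### 1.5 Known Bounds for Generic Models

Let
$$c=\max\{n\in\mathbb Z_{\ge0}: n(N-d+n)\le d\}.$$
By Thom's corank formula [9], $c$ is the largest corank that a small perturbation of $\Phi$ cannot always remove. Since $r/2\le\lambda(\theta_*)\le(d+r)/4$, the smallest learning coefficient that survives perturbation lies between $d/2-c/2$ and $d/2-c/4$. To locate it, one must control all the degenerate points of a generic model.

Arnold posed the corresponding question for the singularity index in generic families of functions; see [11, Chapter 6]. For maps, generic singularities have moduli outside Mather's nice dimensions [10], so we do not rely on a classification. Glazer, Hendel and Sodin [12] relate thresholds of a given map to the integrability of its pushforward measures. We know of no earlier determination of the smallest threshold of a fiber of a generic map.

## 2. Main Theorem

### 2.1 Overview of the Main Theorem

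**Definition 2.1 (Genericity).** Let $\Xi(\theta)=\sum_\alpha\xi_\alpha\theta^\alpha/\alpha!$, where the $\xi_\alpha$ are independent and uniform on $[-\varepsilon,\varepsilon]^N$. A property holds for **generic models** if, for every model $\Phi$ and every $\varepsilon>0$, it holds for $\Phi+\Xi$ with probability one.

**Definition 2.2 (Stability).** A property **occurs stably** if there are a polynomial map $\Phi$ and an integer $s$ such that every analytic model sufficiently $C^s$-close to $\Phi$ on the closed unit ball has the property.

If a property occurs stably, then its negation does not hold for generic models.

Define
$$\Lambda(d,N)=\min\Bigl\{\frac d2-\frac c4,\ \frac N2\Bigr\},\tag{2.1}$$
except in the cases listed in Table 1.

**Table 1.** Cases in which (2.1) is replaced.

| $(d,N)$ | $\Lambda(d,N)$ |
|---|---|
| $N\ge d$ and $c=1$ | $\frac{d-1}2+\frac1{2m_0}$, where $m_0=\bigl\lfloor\frac{N+1}{N-d+1}\bigr\rfloor$ |
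| $(7,7),\ (8,8),\ (11,12)$ | $\frac d2-\frac7{12}$ |
| $(14,14),\ (15,15)$ | $\frac d2-\frac79$ |

**Assumption A.** At least one of the following holds:
$$N\ge d,\qquad c\ge2(d-N)+8,\qquad d\ge60000.$$

Only finitely many pairs $(d,N)$ fail this assumption.

**Main Theorem 1 (The Smallest Learning Coefficient).** *Suppose that Assumption A holds.*

1. *For generic models, $\lambda(\theta_*)\ge\Lambda(d,N)$ at every $\theta_*\in\Theta$.*
2. *A point with $\lambda(\theta_*)\le\Lambda(d,N)$ occurs stably.*

**Main Theorem 2 (The Range of the Semi-Regular Formula).** *Let $N\ge d$.*

1. *If $4d\le3N+4$, every point of a generic model is nondegenerate. Otherwise there occurs stably a point at which either (1.2) is false or the multiplicity exceeds 1.*
2. *If $5d\le4N+6$, then (1.2) holds at every point of a generic model. Otherwise there occurs stably a point at which $\lambda(\theta_*)$ is smaller than (1.2) by at least $1/12$.*

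**Remark 2.1.** Let $N\ge d$ and $5d>4N+6$. Then no perturbation argument can extend (1.2) to all points. Nevertheless, outside Table 1, the points of a generic model where (1.2) fails never go below the value of (1.2) at $r=d-c$ and $m=2$.

**Remark 2.2.** Some restriction is needed when $N<d$. For $(d,N)=(3,2)$ the right side of (2.1) is $1$, but a point with $\lambda(\theta_*)\le11/12$ occurs stably by Proposition 3.1(c). We do not determine the minimum for the pairs that fail Assumption A. The constant $60000$ has not been optimized.

**Example 2.1 (Case of $d=N=2$).** Let $\Phi(u,z)=(u,\,z^3+uz)$, Whitney's cusp. Off the parabola $u=-3z^2$ we have $\lambda=1$. On the parabola away from the origin, $m=2$ and $\lambda=3/4$. At the origin, $m=3$ and $\lambda=2/3=\Lambda(2,2)$.

### 2.2 Proof of Main Theorem 1

We show that a threshold below the asserted value imposes more than $d$ conditions on the Taylor coefficients of $\Phi$. The auxiliary statements of this subsection are proved in Appendix A.

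A set of germs $(\mathbb C^n,0)\to(\mathbb C^e,0)$ **has codimension at least $h$** if it lies in a countable union of sets $\{G:j^sG\in Z\}$, where each $Z\subset J^s(n,e)$ is constructible of codimension at least $h$.

Let $G$ be a germ whose differential at $0$ has rank $r$. Choose $r$ components $G'$ and $r$ variables $u$ such that $\partial G'/\partial u$ is invertible. Write $G''$ and $z$ for the other components and variables. Solve $G'(u(z),z)=0$ and put
$$R(z)=G''(u(z),z).$$
We call $R$ a **reduction** of $G$. It has order at least 2. A reduction of $G_{\theta_*}$ is called a reduction at $\theta_*$.

**Lemma 2.1.**

1. *We have $\operatorname{lct}(G)=r+\operatorname{lct}(R)$. If $G$ is real, then $\operatorname{rlct}(G)=r+\operatorname{rlct}(R)$, with the same multiplicity.*
2. *Let $Z\subset J^s(n-r,e-r)$ be constructible of codimension at least $h$. The $s$-jets of the germs of rank $r$ that have a reduction with $j^sR\in Z$ lie in a constructible subset of $J^s(n,e)$ of codimension at least $h$.*
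3. *Let $R\ne0$ be a reduction at $\theta_*$. The integer $m$ of Section 1.4 is the order of $R$. The point is nondegenerate if and only if the degree $m$ part of $R$ has no real zero other than $0$.*

**Lemma 2.2.** *Let $\mathcal B$ be a set of germs $(\mathbb C^{d-r},0)\to(\mathbb C^{N-r},0)$ of codimension at least $d+1$. A generic model has no point of rank $r$ with a reduction in $\mathcal B$. In particular, all its points have corank at most $c$.*

Call a triple of integers $(n,e,L)$ **admissible** if $n\ge0$ and $1\le L\le2e$. It stands for the inequality $\operatorname{lct}<L/2$ for $e$ functions of $n$ variables. Put
$$k=e-n,\qquad C=2n+1-L,\qquad a=\lceil C/2\rceil,\qquad w=a+k=e+1-\lceil L/2\rceil .$$
Then $n\ge a$ and $e\ge w\ge1$. Reduction replaces $(n,e,L)$ by $(n-r,e-r,L-2r)$ and preserves these four numbers. We use only triples with $C\ge0$. Define:

- $\kappa(n,e,L)$, the codimension of the set of germs $R$ of order at least 2 with $\operatorname{lct}(R)<L/2$;
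- $\gamma(n,e,L)$, the codimension in $J^2(n,e)$ of the set of tuples $Q$ of quadratic forms with $\operatorname{lct}(Q)<L/2$;
- $\beta(k,C)$, the minimum of $\gamma$ over the admissible triples with the given $k$ and $C$.

The vanishing of the linear terms is $ne$ conditions. With (1.1), this gives $\kappa\ge\gamma\ge ne$.

The next lemma is the main step. One blow-up turns a degenerate germ into another degenerate germ whose 2-jet can again be chosen freely, so the count of conditions can be repeated.

**Lemma 2.3.** *Let $(n,e,L)$ be admissible.*

1. *If $n\le C-1$, then $\gamma(n,e,L)\ge ne+k+1+\beta(k+1,C-2)$.*
2. *If $n\le C-2$, then $\kappa(n,e,L)\ge ne+k+1+\beta(k,C)$.*

**Lemma 2.4.** *Put*
$$E=(5-w)\binom a2+\begin{cases}2a&(C\text{ even}),\\ 1-a&(C\text{ odd}).\end{cases}$$
*Then $\beta(k,C)\ge C(C+k)-\max\{E,0\}$ and $\beta(k,C)\ge\binom{a+1}2$.*

**Proposition 2.1.** *Let $(n,e,L)$ be admissible with $C\ge3$. Suppose that $k\ge0$, or $w\ge5$, or $a\ge172$. Then*
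$$\kappa(n,e,L)\ge C(C+k),$$
*except for the triples $(2,2,2)$, $(2,3,2)$ and $(3,3,3)$. For these, $\kappa$ is at least $7$, $11$ and $14$, respectively.*

The three exceptional triples produce the five exceptional pairs in Table 1. They are handled by the following lemma.

**Lemma 2.5.** *Consider germs $R:(\mathbb C^n,0)\to(\mathbb C^e,0)$ of order at least 2.*

1. *For $n=2$, those with $\operatorname{lct}(R)<5/6$ have codimension at least $5e-1$.*
2. *For $n=e=3$, those with $\operatorname{lct}(R)<13/9$ have codimension at least $16$.*

**Proof of Main Theorem 1.** Put $k=N-d$. At a point of corank $n$, a reduction $R$ has $n$ variables and $e=n+k$ components. By (P5) and Lemma 2.1,
$$2\lambda(\theta_*)\ge d-n+\operatorname{lct}(R).\tag{2.2}$$

*(1) The case $k\ge0$ and $c\le1$.* A generic model has corank at most $c$. If $c=0$, there is nothing more to prove. Let $c=1$. Germs in one variable of order greater than $m_0$ have codimension $m_0(k+1)$. Since $m_0=1+\lfloor d/(k+1)\rfloor$, this exceeds $d$. Lemma 2.2 gives $\operatorname{lct}(R)\ge1/m_0$ at all points of corank 1, and (2.2) gives the bound.

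*The other pairs outside Table 1.* Put $C=\max\{c,-2k\}+1$. Then
$$C\ge3,\qquad C(C+k)>d,\qquad 2\Lambda(d,N)=d-\frac{C-1}2 .$$
Suppose that $\lambda(\theta_*)<\Lambda(d,N)$. By (2.2), $\operatorname{lct}(R)<L/2$ with $L=2n+1-C$. This forces $L\ge1$, and $C\ge1-2k$ gives $L\le2e$. So $(n,e,L)$ is admissible.

We check the hypothesis of Proposition 2.1. If $c\ge-2k+8$, then $w\ge5$. If $d\ge60000$ and $w\le4$, then
$$60000<C(C+k)\le2a(a+4),$$
so $a\ge172$, because $2\cdot171\cdot175=59850$. Thus Assumption A implies the hypothesis.

For a non-exceptional triple we obtain $\kappa>d$. The exceptional triples occur only for $(c,k)=(2,0),(2,1),(3,0)$, which require $d\le8,11,15$, respectively. Outside Table 1 we then have $d\le6,10,13$, so again $\kappa>d$. By Lemma 2.2, a generic model has no such point $\theta_*$.

*The five exceptional pairs.* For $(7,7)$, $(8,8)$ and $(11,12)$, the corank is at most 2. At corank 2 we have $5e-1>d$, so Lemmas 2.5(1) and 2.2 give $\operatorname{lct}(R)\ge5/6$. Hence $2\lambda(\theta_*)\ge d-7/6$ at every point.

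For $(14,14)$ and $(15,15)$, the corank is at most 3. At corank 3, Lemma 2.5(2) gives $\operatorname{lct}(R)\ge13/9$. At corank 2, Proposition 2.1 gives $\kappa(2,2,1)\ge16$, so $\operatorname{lct}(R)\ge1/2$. Hence $2\lambda(\theta_*)\ge d-14/9$ at every point.

*(2)* If $\Lambda(d,N)=\min\{d,N\}/2$, take a linear map $\Phi$ of full rank. In the other cases of (2.1), use Proposition 3.1(a) below with $n=c$. For the three rows of Table 1, use Proposition 3.1(b) with $m=m_0$, (c) and (d), respectively. In each case, Lemma 2.1(1) converts the bound on $\operatorname{rlct}(R)$ into $\lambda(\theta_*)\le\Lambda(d,N)$. ∎

### 2.3 Proof of Main Theorem 2

Put $k=N-d\ge0$. The two inequalities in the theorem are $d\le3k+4$ and $d\le4k+6$. In a generic model, a reduction at a point of corank 1 is nonzero by Lemma 2.2. So all points of corank at most 1 are nondegenerate.

*(1)* Let $d\le3k+4$. Then $c\le2$. For $n=2$, the germs of order at least 2 whose quadratic parts have a common zero in $\mathbb P^1$ have codimension at least
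$$2e+(e-1)=3k+5.$$
By Lemmas 2.2 and 2.1(3), every point of a generic model is nondegenerate.

If $d\ge3k+5$, Proposition 3.1(e) gives stably a point of corank 2 with $m=2$ at which $\operatorname{vol}\{|R|<\varepsilon\}/\varepsilon\to\infty$. Formula (1.2) with multiplicity 1 would make this ratio bounded.

*(2)* Let $d\le4k+6$. Then $c\le3$. Lemma 2.4 gives $\beta(k+1,1)\ge k+2$ and $\beta(k+1,2)\ge2k+4$. By Lemma 2.3(1),
$$\gamma(2,k+2,2)\ge4k+7,\qquad\gamma(3,k+3,3)\ge6k+14 .$$
Both numbers exceed $d$. Hence at every point of corank $n\in\{2,3\}$ of a generic model we have $\operatorname{lct}(j^2R)\ge n/2$. It follows that $m=2$ and $\operatorname{rlct}(R)\ge n/2$. The reverse inequality holds because $|R(z)|=O(|z|^2)$. This proves (1.2).

If $d\ge4k+7$, Proposition 3.1(c) gives stably a point of corank 2 with $m=2$ and $\lambda(\theta_*)\le r/2+5/12$. There (1.2) gives $r/2+1/2$. ∎

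## 3. Conditions for Attaining the Bounds

We now construct the models used above. The first lemma is a form of Mather's construction of stable unfoldings [10]. In this section all jets are real, $k=N-d$, and $n$ and $e=n+k$ are positive.

### 3.1 On Stable Occurrence

**Lemma 3.1.** *Let $\Sigma\subset J^s(n,e)$ be a submanifold of codimension at most $d$ consisting of jets of order at least 2. Let $R^0\in\Sigma$, and suppose that $\partial_1R^0,\dots,\partial_nR^0$ are linearly independent modulo $T_{R^0}\Sigma$. Then a point of corank $n$ with a reduction satisfying $j^sR\in\Sigma$ occurs stably.*

**Proof.** The hypotheses imply $n\le d$. Choose $g_1,\dots,g_{d-n}\in J^s(n,e)$ which, together with the $\partial_iR^0$, span $J^s(n,e)/T_{R^0}\Sigma$. Put
$$\Phi(u,z)=\Bigl(u,\ R^0(z)+\sum_{i=1}^{d-n}u_ig_i(z)\Bigr).$$

Let $\Psi$ be close to $\Phi$ and let $\theta$ be close to $0$. In the germ $\Psi(\theta+\cdot)-\Psi(\theta)$, eliminate $u$ using the first $d-n$ components. Let $\rho_\Psi(\theta)\in J^s(n,e)$ be the $s$-jet of the remaining components. It is a smooth function of the derivatives of $\Psi$ at $\theta$ of order at most $s$.

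We have $\rho_\Phi(0)=R^0$, and the partial derivatives of $\rho_\Phi$ at $0$ are the $g_i$ and the $\partial_iR^0$. Thus $\rho_\Phi$ meets $\Sigma$ transversally at $0$. If $\Psi$ is sufficiently $C^{s+1}$-close to $\Phi$, then $\rho_\Psi$ also meets $\Sigma$. At such a point $\rho_\Psi$ has no linear part, so the corank is exactly $n$. ∎

### 3.2 On the Extremal Singularities

**Proposition 3.1.** *In each of the following cases, a point of corank $n$ whose reduction $R$ has the stated properties occurs stably.*

- *(a) If $n(n+k)\le d$: the order is 2 and $\operatorname{rlct}(R)=n/2$.*
- *(b) If $n=1$, $m\ge2$ and $(m-1)(k+1)\le d$: the order is $m$ and $\operatorname{rlct}(R)=1/m$.*
- *(c) If $n=2$ and $4k+7\le d$: the order is 2 and $\operatorname{rlct}(R)\le5/6$.*
- *(d) If $n=3$, $k=0$ and $14\le d$: the order is 2 and $\operatorname{rlct}(R)\le13/9$.*
- *(e) If $n=2$ and $3k+5\le d$: the order is 2, and $\operatorname{vol}\{|R|<\varepsilon\}$ is at least a positive multiple of $\varepsilon\log(1/\varepsilon)$.*

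**Proof.** We apply Lemma 3.1. Components of $R^0$ that are not written are zero. In (a), (d) and (e) the $\partial_iR^0$ are independent linear maps. Tangent vectors to $\Sigma$ have no linear part, so the independence hypothesis holds in these cases.

(a) Let $s=2$ and $R^0=z_1^2+\dots+z_n^2$. Let $\Sigma$ consist of the tuples of quadratic forms whose first component is positive definite. Its codimension is $ne$, and $|R|\asymp|z|^2$.

(b) Let $s=m$, $R^0=z^m$ and $\Sigma=\{vz^m:v\in\mathbb R^e\setminus\{0\}\}$. The codimension is $(m-1)e$, and $\partial R^0$ is not tangent to $\Sigma$. Here $|R|\asymp|z|^m$.

(c) Let $s=3$ and $R^0=z_1^2+z_2^3$. Let $\Sigma$ consist of the jets of order 2 with quadratic part $v\,l(z)^2$, where $v\ne0$ is a vector and $l\ne0$ is a linear form. Its codimension is $5e-(e+1)=4k+7$. Tangent vectors at $R^0$ have no linear term and no $z_2^2$ term, so the independence hypothesis holds. In coordinates with $l=z_1$, we have $|R|=O(z_1^2+|z_2|^3)$. Hence $\operatorname{rlct}(R)\le\frac12+\frac13$.

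(d) Let $s=2$ and
$$R^0=(z_1z_3-z_2^2,\ z_1z_2,\ z_1^2).$$
Let $\Sigma$ be the orbit of $R^0$ under linear changes of source and target. The components of $R^0$ form a basis of the conics containing their base scheme. That scheme is given by $(z_1-z_2^2,z_2^3)$ in the chart $z_3=1$. Its projective images form a four-dimensional family, since each is specified by a point, a tangent direction and a nonzero curvature. So $\dim\Sigma=4+9$, and the codimension is $27-13=14$.

We may assume $j^2R=R^0$. On the region
$$\tau^3\le z_3\le2\tau^3,\qquad|z_2|\le\tau^4,\qquad|z_1-z_2^2/z_3|\le\tau^6$$
we have $|R|=O(\tau^9)$. Its volume is $4\tau^{13}$, so $\operatorname{rlct}(R)\le13/9$.

(e) Let $s=2$ and $R^0=z_1z_2$. The first component of a nearby tuple of quadratic forms has a simple zero near $[0:1]$. Let $\Sigma$ consist of the nearby tuples whose other components also vanish there. It is a submanifold of codimension $2e+e-1=3k+5$. After a linear change of variables,
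$$|R|=O(|z_1z_2|+z_1^2+|z_2|^3).$$
Thus $|R|=O(\varepsilon)$ on the region $\varepsilon^{1/2}<z_2<\varepsilon^{1/3}$, $|z_1|<\varepsilon/z_2$, whose area is $\frac13\varepsilon\log(1/\varepsilon)$. ∎

## 4. Examples on the Smallest Learning Coefficient

### 4.1 The Case of $N=d$

Table 2 gives the largest loss from the regular value $d/2$ that survives perturbation.

**Table 2.** Generic models with $N=d$.

| $d$ | 1 | 2 | 3 | 4–6 | 7–8 | 9–13 | 14–15 | $\ge16$ |
|---|---|---|---|---|---|---|---|---|
| $\frac d2-\Lambda(d,d)$ | $\frac14$ | $\frac13$ | $\frac38$ | $\frac12$ | $\frac7{12}$ | $\frac34$ | $\frac79$ | $\frac{\lfloor\sqrt d\rfloor}4$ |

For every $N\ge d$ we have $c^2\le d$. Checking Table 1 as well, we find that every point of a generic model with $N\ge d$ satisfies
$$\lambda(\theta_*)\ge\frac d2-\frac{\sqrt d}4.\tag{4.1}$$

### 4.2 Mixtures with a Constant Mixing Ratio

Consider a mixture of $H$ binomial distributions with $M$ trials and fixed positive weights. When the true distribution is a single binomial, the learning coefficient is $(H+1)/4$ [2, Section 4.2]. Here $d=H$ and $N=M$.

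For $M\ge H\ge3$ this value is smaller than the right side of (4.1). It is therefore destroyed by almost every small perturbation of the model. For large $H$, the perturbed model has nearly twice this learning coefficient at every realizable true distribution.

### 4.3 Models with More Parameters than Free Probabilities

Let $N<d$ and $d\ge60000$. Then $\Lambda(d,N)=N/2$ exactly when $c\le2(d-N)$, which is equivalent to
$$N\le2(d-N)(d-N+1).$$
So about $\sqrt{N/2}$ surplus parameters are necessary and sufficient for generic models to have no learning coefficient below that of the full multinomial family. The bound $\lambda\ge r/2$ cannot give this for any surplus, because points of rank $N-1$ always occur stably.

## 5. Conclusion

Main Theorem 1 determines the smallest learning coefficient that survives perturbation, for all $N\ge d$ and for all but finitely many pairs with $N<d$. Outside Table 1, it is the smaller of $N/2$ and the semi-regular value at the largest stable corank with $m=2$. Main Theorem 2 shows that, for generic models with $N\ge d$, the value given by the semi-regular formula remains correct beyond the range $4d\le3N+4$ of its hypothesis, up to $5d\le4N+6$ and no further.

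The pairs with $N<d<60000$ and $c<2(d-N)+8$ remain open. By Remark 2.2, they contain further exceptions to (2.1).

## Appendix A. Proofs of the Lemmas and the Proposition in Section 2

Counting conditions at a moving point according to a rank is a familiar method in birational geometry; compare Eckl and Pukhlikov [13]. Degeneration to monomials is a standard way to bound thresholds; see [6, Property 1.22].

**Proof of Lemma 2.1.** (1) The functions $(G',z)$ are local coordinates, and $G$ generates the same ideal as $(G',R(z))$. The complex statement follows from (P2). The real statement follows from $|G|\asymp|G'|+|R(z)|$.

(2) There are finitely many choices of $G'$ and $u$. For each choice, $j^sR$ is a regular function of $j^sG$ on the open set where $\partial G'/\partial u$ is invertible. For fixed $G'$, it is a linear function of $j^sG''$. This linear map is surjective, since $G''$ may be taken independent of $u$. So the preimage of $Z$ has codimension at least $h$.

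(3) Regard $f$ as a vector in $\mathbb R^{N+1}$. Then $f=\iota\circ G_{\theta_*}$ for an analytic immersion $\iota$ with $\iota(0)=0$. Let $R_m$ be the first nonzero homogeneous part of $R$. In the coordinates $(G',z)$, the restriction of $f$ to $G'=0$ is $\iota(0,R(z))$, with leading term $d\iota(0,R_m(z))$. The span of the scores is the image under $d\iota$ of a graph over $\mathbb R^r\times\{0\}$. Hence these coordinates have the three properties of Section 1.4, and the assertion holds for them.

Now take any coordinates $(u,z)$ with those three properties. Let $\pi$ be the projection modulo the span of the scores. Eliminating $u$ from the equations $f=0$ gives $u=O(|z|^m)$. So the local algebra $\mathbb R\{u,z\}/(f)$ is the quotient of $\mathbb R\{z\}$ by equations $\pi F_m+O(|z|^{m+1})$. By the third property, $\pi F_m$ and $F_m$ have the same real zeros. The degree $m$ and the span of the components of $\pi F_m$ are determined, up to a linear change of $z$, by the associated graded ring of this algebra. The assertion is therefore independent of the coordinates. ∎

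**Proof of Lemma 2.2.** By Lemma 2.1(2) and countability, it suffices to avoid one constructible set $Z\subset J^s(d,N)$ of codimension greater than $d$. Condition on the $\xi_\alpha$ with $|\alpha|=0$ or $|\alpha|>s$. The model is then $\Psi+P$, where $\Psi$ is fixed and $P$ has a density on the real points of $J^s(d,N)$.

The map $T_\theta P=P(\theta+\cdot)-P(\theta)$ is a linear automorphism of $J^s(d,N)$. If the $s$-jet of the model at some point lies in $Z$, then $P$ lies in the image of the analytic map
$$(\theta,\zeta)\longmapsto T_\theta^{-1}\bigl(\zeta-j^s[\Psi(\theta+\cdot)-\Psi(\theta)]\bigr),\qquad(\theta,\zeta)\in\Theta\times Z(\mathbb R).$$
The domain is a finite union of manifolds of dimension less than $\dim J^s(d,N)$. So the image is a null set.

The last assertion follows because germs of order at least 2 have codimension $ne$. ∎

**Proof of Lemma 2.3.** We first record a consequence of the definitions.

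> $(*)$ For an admissible triple, the 2-jets of all germs $G:(\mathbb C^n,0)\to(\mathbb C^e,0)$ with $\operatorname{lct}(G)<L/2$ lie in a constructible set of codimension at least $\beta(k,C)$.

Indeed, if such a germ has rank $r$, then $2r<L$, and $\operatorname{lct}(j^2R)<(L-2r)/2$ by (1.1). The triple $(n-r,e-r,L-2r)$ is admissible and has the same $k$ and $C$. Now apply Lemma 2.1(2).

Let $R$ have order at least 2, with homogeneous parts $R_2,R_3,\dots$. Blow up the origin. In the chart $z=\tau(1,y)$, put
$$\widetilde R(\tau,y)=\tau^{-2}R(z)=R_2(1,y)+\tau R_3(1,y)+\tau^2R_4(1,y)+\cdots .$$
The integrand $|R|^{-2\ell}$, multiplied by the Jacobian, becomes
$$|\tau|^{2n-2-4\ell}\,|\widetilde R(\tau,y)|^{-2\ell}.\tag{A.1}$$
The other charts are treated in the same way.

(1) Here $L\le n$, and $R=Q$ is a tuple of quadratic forms. So $\widetilde R=Q(1,y)$ does not depend on $\tau$. For $\ell<L/2$, the exponent of $|\tau|$ in (A.1) exceeds $-2$. Since $\mathbb P^{n-1}$ is compact, we obtain the following.

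> $(**)$ If $L\le n$ and $\operatorname{lct}(Q)<L/2$, then the dehomogenization of $Q$ vanishes and has threshold less than $L/2$ at some point of $\mathbb P^{n-1}$.

At a fixed point $y_0$, the value and the 2-jet of $Q(1,y)$ form a surjective linear function of $Q$. The vanishing of the value is $e$ conditions. By $(*)$ for $(n-1,e,L)$, the 2-jet must satisfy at least $\beta(k+1,C-2)$ further conditions. The point has $n-1$ parameters. Adding the $ne$ conditions for the linear terms gives
$$\gamma(n,e,L)\ge ne+e-(n-1)+\beta(k+1,C-2).$$

(2) Here $L\le n-1$, so the exponent of $|\tau|$ in (A.1) is positive for $\ell<L/2$. If $\operatorname{lct}(R)<L/2$, then at some point $(0,y_0)$ the germ $\widetilde R$, in all $n$ variables, vanishes and has threshold less than $L/2$. Its value and 2-jet there form a surjective linear function of $(R_2,R_3,R_4)$. We count as in (1), now using $(*)$ for $(n,e,L)$. ∎

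**Proof of Lemma 2.4.** Passing from $(k,C)$ to $(k+1,C-2)$ lowers $a$ by one and preserves $w$. We fix $w$, write $E_C$ for $E$, and use induction on $C$. Note that $E_0=E_1=0$.

If $n\ge C$, then $\gamma\ge ne\ge C(C+k)$. For $a\ge1$ this is at least $(2a-1)a\ge\binom{a+1}2$, and for $a=0$ the second bound is trivial. So both bounds hold. This covers $C\le1$. From now on let $a\le n\le C-1$.

For the first bound, expansion gives
$$C(C+k)-(C-2)(C+k-1)-(aw+k+1)=\Delta_C,$$
where
$$\Delta_C=E_C-E_{C-2}=(5-w)(a-1)+\begin{cases}2&(C\text{ even}),\\-1&(C\text{ odd}).\end{cases}$$
Since $ne\ge aw$, Lemma 2.3(1) and the induction hypothesis yield
$$\gamma\ge C(C+k)-\Delta_C-\max\{E_{C-2},0\}.$$
If $E_{C-2}\ge0$, the right side is $C(C+k)-E_C$. If $E_{C-2}<0$, then an earlier increment of the same parity was negative. This forces $w\ge5$, and then the increments are non-increasing. So $\Delta_C<0$ and $\gamma\ge C(C+k)$.

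For the second bound, suppose first that $e=1$. Then $L\le2$, and a quadratic form with threshold less than 1 has rank at most 1. Such forms make up a set of dimension $n$, so $\gamma\ge\binom{n+1}2\ge\binom{a+1}2$. If $e\ge2$, then $ne+k+1\ge n\ge a$, and Lemma 2.3(1) gives $\gamma\ge a+\binom a2=\binom{a+1}2$. ∎

**Proof of Proposition 2.1.** If $n\ge C$, then $\kappa\ge ne\ge C(C+k)$. So let $a\le n\le C-1$.

Let $Z_s\subset J^s(n,e)$ be the Zariski closed set of jets of order at least 2 with threshold less than $L/2$. By (P3), every germ counted by $\kappa$ has $j^sR\in Z_s$ for all large $s$. A lower bound for $\operatorname{codim}Z_s$ that holds for all large $s$ is therefore a lower bound for $\kappa$.

*Case 1: $w\ge5$.* In Lemma 2.4 we have $\max\{E,0\}\le C$. If $n\le C-2$, then
$$ne+k+1\ge a(w-1)+w+1>C,$$
and Lemma 2.3(2) gives the result.

Let $n=C-1$. Since $C+k\ge a-1+w\ge6$,
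$$\beta(k+1,C-2)\ge(C-2)(C+k-2)\ge4(C-2)\ge2C-2.$$
Lemma 2.3(1) now gives
$$\kappa\ge(C-1)(C-1+k)+k+1+2C-2=C(C+k).$$

*Case 2: $w\le4$ and $k\ge0$.* We first show that
$$\kappa(n,e,1)\ge e(3^n-1).\tag{A.2}$$
For $s\ge2n$, let $V\subset J^s(n,e)$ consist of the tuples of degree at most 2 in each variable. For general weights, the lowest part of a nonzero component is a single monomial with exponents at most 2. So every nonzero element of $V$ has threshold at least $1/2$. The closed cone $Z_s$ therefore meets $V$ only at $0$. This proves (A.2), since $\dim V=e(3^n-1)$.

There are twelve pairs $(C,k)$ in this case. Table 3 lists the lower bounds for $\kappa$ from Lemma 2.3 and the first inequality of Lemma 2.4. In the last column the bound increases with $n$, so the unstarred entries are computed at $n=a$.

**Table 3.** Lower bounds for $\kappa$.

| $(C,k)$ | $C(C+k)$ | $n=C-1$ | $a\le n\le C-2$ |
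|---|---|---|---|
| $(3,0)$ | 9 | $4+1+2=\mathbf{7}$ | no such $n$ |
| $(3,1)$ | 12 | $6+2+3=\mathbf{11}$ | no such $n$ |
| $(3,2)$ | 15 | $8+3+4=15$ | no such $n$ |
| $(4,0)$ | 16 | $9+1+4=\mathbf{14}$ | $16^*$ |
| $(4,1)$ | 20 | $12+2+6=20$ | $6+2+14=22$ |
| $(4,2)$ | 24 | $15+3+8=26$ | $8+3+19=30$ |
| $(5,0)$ | 25 | $16+1+11=28$ | $9+1+21=31$ |
| $(5,1)$ | 30 | $20+2+15=37$ | $12+2+29=43$ |
| $(6,0)$ | 36 | $25+1+14=40$ | $41^*$ |
| $(6,1)$ | 42 | $30+2+19=51$ | $12+2+33=47$ |
| $(7,0)$ | 49 | $36+1+29=66$ | $16+1+46=63$ |
| $(8,0)$ | 64 | $49+1+33=83$ | $16+1+50=67$ |

The starred entries use (A.2). For $(4,0)$ the only value is $n=2$, where $L=1$ and (A.2) gives 16. For $(6,0)$, (A.2) gives 78 at $n=3$, and Lemma 2.3(2) gives $16+1+24=41$ at $n=4$. The three bold entries are the exceptional triples. All other entries are at least $C(C+k)$.

*Case 3: $w\le4$ and $a\ge172$.* Put $j=C-n=n+1-L\ge1$. Then
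$$C(C+k)-ne=j(C+n+k)\le3j(a+1).\tag{A.3}$$
If $6j\le a-4$, then Lemma 2.3(1), the second inequality of Lemma 2.4 and $k+1\ge2-a$ give
$$\kappa-ne\ge\binom a2-a+2>\frac{(a-4)(a+1)}2\ge3j(a+1).$$

We may therefore assume $a\le6j+3$. Then $j\ge29$ and
$$3j(a+1)\le18j^2+12j\le\binom{j-9}5.\tag{A.4}$$
At $j=29$ the last inequality reads $15486\le15504$. After division by $j^2$, its left side decreases and its right side increases, so it holds for all $j\ge29$.

Put $t=\min\{4,\lceil L/2\rceil\}$ and $i=\lceil L/2\rceil-t$. Let $s\ge5$, and let $Y$ be an irreducible component of $Z_s$. The connected group $GL_n\times GL_e$ preserves $Y$. Since $Y$ is closed, it is also preserved by composition with arbitrary linear maps of the source and the target. Moreover, for $R\in Y$ it contains $j^2R=\lim_{\tau\to0}\tau^{-2}R(\tau z)$.

*Step 1.* Suppose that $i\ge1$ and that $\operatorname{lct}(j^2R)<i$ for all $R\in Y$. Then $\operatorname{codim}Y\ge\gamma(n,e,2i)$. For the triple $(n,e,2i)$, the number $C'=2n+1-2i$ is odd and at least $C$, and $w'=w+4\ge5$. So $E\le0$ in Lemma 2.4, and
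$$\operatorname{codim}Y\ge C'(C'+k)\ge C(C+k).$$

*Step 2.* Otherwise, we claim that $Y$ contains a tuple
$$Q^0=(Q_1,\dots,Q_i,0,\dots,0)$$
of quadratic forms in $z_1,\dots,z_{2i}$ with $\operatorname{lct}(Q^0)\ge i$. Note that $2i\le L\le n$. If $i=0$, take $Q^0=0$.

If $i\ge1$, then $Y$ contains a tuple $Q$ of quadratic forms with $\operatorname{lct}(Q)\ge i$. By homogeneity, its base ideal on $\mathbb P^{n-1}$ has threshold at least $i$ at every point. Take a log resolution of this ideal, $i$ general linear combinations $Q_1,\dots,Q_i$ of the components, and a general linear subspace $\mathbb P^{2i-1}$.

By Bertini's theorem, the resolution restricts to a log resolution over this subspace, with the same multiplicities and discrepancies. On it, the divisor of $Q_1\cdots Q_i$ is $i$ times the fixed part plus a reduced divisor in general position, and the union has normal crossings. So $Q_1\cdots Q_i$ has threshold at least 1 everywhere on $\mathbb P^{2i-1}$. Since
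$$|Q_1\cdots Q_i|\le|(Q_1,\dots,Q_i)|^i,$$
the tuple $(Q_1,\dots,Q_i)$ has threshold at least $i$ there. Now $(**)$ with $n=L=2i$ proves the claim.

*Step 3.* Call the remaining variables $y_1,\dots,y_{n'}$, where $n'=n-2i\ge j+2t-2$. Let $\mathcal S$ be the family of five-element subsets of $\{0,\dots,n'-t\}$ whose elements differ pairwise by at least $t$. Then
$$|\mathcal S|=\binom{n'-5(t-1)}5\ge\binom{j-9}5.$$
For $\xi\in\mathbb C^{\mathcal S}$ and $b=1,\dots,t$, put
$$\phi_b=\sum_{S\in\mathcal S}\xi_S\prod_{\sigma\in S}y_{\sigma+b},\qquad R^\xi=(Q_1,\dots,Q_i,\phi_1,\dots,\phi_t,0,\dots,0).$$
There are enough components, because $i+t=\lceil L/2\rceil\le e$.

Give $y_\sigma$ the weight $2^\sigma$. The monomial indexed by $S$ in $\phi_b$ has weight $2^b\sum_{\sigma\in S}2^\sigma$. If $\xi\ne0$, the lowest part of each $\phi_b$ is therefore a single monomial, indexed by the same $S$ for every $b$. These $t$ monomials are squarefree and involve disjoint variables. By (P1), (P2) and (P4),
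$$\operatorname{lct}(R^\xi)\ge i+t\ge L/2 .$$

Thus the affine space $\{R^\xi\}$, of dimension $|\mathcal S|$, meets $Y$ exactly in the point $Q^0$. Both lie in the space of jets of order at least 2. The dimension inequality for intersections gives
$$\operatorname{codim}Y\ge ne+|\mathcal S|.$$
By (A.3) and (A.4), this is at least $C(C+k)$. ∎

**Proof of Lemma 2.5.** (1) If some linear combination of the quadratic parts has rank 2, then $\operatorname{lct}(R)\ge1$. So $j^2R=v\,l(z)^2$ for a vector $v$ and a nonzero linear form $l$. Choose coordinates with $l=z_1$, and let $v'\in\mathbb C^e$ be the coefficient of $z_2^3$.

Suppose that $v$ and $v'$ are both nonzero. For the weights $(3,2)$, a general linear combination of the components then has lowest part $\alpha z_1^2+\alpha'z_2^3$ with $\alpha\alpha'\ne0$. So $\operatorname{lct}(R)\ge5/6$.

The case $v=0$ has codimension $5e$. The case $v'=0$ imposes $5e$ conditions for each line $\{l=0\}$, and this line has one parameter. So the codimension is at least $5e-1$.

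(2) Let $Q=j^2R$. By (1.1) and $(**)$, the three conics of $Q$ have a common zero $P\in\mathbb P^2$ at which the threshold is less than $3/2$.

If all three conics are singular at $P$, this is 9 conditions on $Q$, and $P$ has two parameters. Together with the 9 linear terms, the codimension is at least $9+9-2=16$.

Otherwise, in suitable local coordinates $(u,y)$ at $P$, the ideal is $(u)$ or $(u,y^\nu)$ with $\nu\ge3$. We can then choose linear coordinates with $P=[0:0:1]$ in which the ideal is contained in $(z_1-\sigma z_2^2,\ z_2^3)$, where $\sigma\in\{0,1\}$. Hence the conics lie in
$$\operatorname{span}\{z_1z_3-\sigma z_2^2,\ z_1z_2,\ z_1^2\},$$
which is again 9 conditions. If $\sigma=0$, this span is determined by a line. A line has two parameters, so the codimension is at least 16.

Let $\sigma=1$. These spans form a four-dimensional family, as in Proposition 3.1(d). For the weights $(5,4,3)$,
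$$R=v\,(z_1z_3-z_2^2)+v'z_1z_2+v''z_3^3+(\text{terms of weight at least }10),\qquad v,v',v''\in\mathbb C^3 .$$
Each of the equations $v\wedge v'=0$ and $v\wedge v''=0$ has codimension 2. The germs satisfying one of them have codimension at least $9+9+2-4=16$. It remains to show that $\operatorname{lct}(R)\ge13/9$ when neither holds.

In that case some linear functional vanishes on $v$ but not on $v'$ or $v''$. Apply it to $R$, and also apply a functional that does not vanish on $v$. Taking lowest parts and rescaling the variables gives
$$\operatorname{lct}(R)\ge\operatorname{lct}(U,W),\qquad U=z_1z_3-z_2^2,\quad W=z_1z_2+z_3^3 .$$

Away from the origin, $dU\ne0$. On $\{U=0\}$, two of the Jacobian minors of $(U,W)$ are $3z_2^2$ and $-6z_2z_3^2-z_1^2$. So $dU\wedge dW\ne0$ on $\{U=W=0\}\setminus\{0\}$. Consider the compact shell
$$\Omega=\Bigl\{\tfrac12\le\max\bigl(|z_1|^{1/5},|z_2|^{1/4},|z_3|^{1/3}\bigr)\le1\Bigr\}\subset\mathbb C^3 .$$
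For $\varepsilon_1\le\varepsilon_2$, the set $\{|U|<\varepsilon_1,\ |W|<\varepsilon_2\}\cap\Omega$ has volume $O(\varepsilon_1^2\min\{1,\varepsilon_2^2\})$.

The dilation $(\tau^5z_1,\tau^4z_2,\tau^3z_3)$ multiplies volume by $\tau^{24}$, $U$ by $\tau^8$ and $W$ by $\tau^9$. Summing over $\tau=1,\frac12,\frac14,\dots$ gives, near the origin,
$$\operatorname{vol}\{|U|<\varepsilon,\ |W|<\varepsilon\}=O\Bigl(\sum_\tau\varepsilon^2\tau^8\min\{1,\varepsilon^2\tau^{-18}\}\Bigr)=O(\varepsilon^{26/9}).$$
Hence $\operatorname{lct}(U,W)\ge13/9$. ∎
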